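# On Identifiability of Conditional Counterfactuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a conditional counterfactual probability $P(\mathsf E\mid\mathsf F)$ is determined by a causal graph and a collection of distributions $Q[\mathbf A]=P(\mathbf A\mid do(\mathbf V\setminus\mathbf A))$, for positive models with given finite domains. We give a sound and complete algorithm for arbitrary events and show that the complexity of the problem has a sharp threshold. Suppose that every variable has $d\ge4$ values and that the evidence $\mathsf F$ combines observations from $k$ hypothetical worlds. If $k<d$, a graphical criterion decides identifiability of $P(\mathbf Y_{\mathbf x}=\mathbf y\mid\mathsf F)$ in polynomial time. If $k\ge d$, the problem is complete for the exact counting class $\mathrm{C_=P}$. The same hardness holds for binary and ternary variables when $k=4$. Unconditional conjunctions are only coNP-complete. Hence, unless the polynomial hierarchy collapses, the efficient reduction of conditional to unconditional queries that underlies the known complete algorithms does not extend to counterfactuals. Below the threshold, and for unrestricted domains, our criterion supplies the completeness theorem whose proof Kivva et al. (2023) found to be missing.

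## 1 Introduction

This paper asks when the probability of one counterfactual event, given another, can be computed from a causal graph and a collection of observational and interventional distributions. The effect of treatment on the treated, the probability of necessity, and effects within principal strata all have this form.

For interventional queries the answer is known. Identification of $P_{\mathbf x}(\mathbf y)$ was settled for observational data by Shpitser and Pearl (2006a) and Huang and Valtorta (2006), and for collections of experiments by Lee et al. (2019) and Kivva et al. (2022). A conditional effect can be identifiable although its numerator and denominator are not, because unknown factors cancel (Tian, 2004). Shpitser and Pearl (2006b), Lee et al. (2020) and Kivva et al. (2023) all handle this in the same way. They remove the cancelling part by a graphical rule and pass the remainder to an algorithm for unconditional queries.

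The same plan was followed for counterfactuals by Shpitser and Pearl (2007), with all experiments available, and by Correa et al. (2021), with arbitrary experiments. However, Kivva et al. (2023, Appendix B) showed that the latter completeness proof for conditional queries disregards positivity and rests on an identity that is false in general. Their own proof covers interventional queries only. A recent algorithm for Markov equivalence classes conditions on observational evidence (arXiv:2612.36892). Other related work bounds counterfactuals at given numerical inputs (Zhang et al., 2022), evaluates them in a fully specified model (Han et al., 2022), or allows marginal inputs (Kivva et al., 2026).

Domains matter for counterfactuals. The effect of treatment on the treated is identifiable from $P(X,Y)$ and $P_x(Y)$ when $X$ is binary, but not in general (Shpitser and Pearl, 2009). Whoever holds the input distributions knows the domains, so we treat the domains as given. Corollary 2 covers the version in which they are unrestricted.

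We solve the conditional counterfactual problem under positivity.

1. We characterize identifiability for arbitrary events (Theorem 1).
2. For conjunctions, we give a complete graphical criterion whenever the evidence comes from fewer worlds than the variables have values (Theorem 2). This includes all factual evidence.
3. We prove that the problem is $\mathrm{C_=P}$-complete in general. For variables with at least four values, hardness begins exactly where the graphical criterion ends (Theorem 3). Beyond that point, neither a reduction to unconditional conjunctions nor a certificate such as a hedge exists, unless the polynomial hierarchy collapses.

Our proofs use the response functions of Balke and Pearl (1994). We put coordinates on their distribution by adapting the Möbius parameters of Drton and Richardson (2008) and Evans and Richardson (2019). The idea of proving such coordinates free by perturbing the uniform distribution is due to Evans (2018).

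## 2 Preliminaries

### 2.1 Notation and definitions

**Causal graph.** Let $\mathcal G$ be a semi-Markovian DAG with observed variables $\mathbf V$. Each hidden variable has no parents and two children, and is drawn as a bidirected edge. We write $pa(V)$ for the observed parents of $V$, excluding $V$ itself, and fix a topological order.

The *c-components* of $\mathbf B\subseteq\mathbf V$ are its connected components under the bidirected edges with both ends in $\mathbf B$. Two sets are *separated* if they are disjoint and no bidirected edge joins them. Each $V$ has an explicitly listed domain $\{0,\dots,d_V-1\}$ with $d_V\ge2$.

**Causal model.** A model sets $V=f_V(pa(V),\mathbf U_V,\epsilon_V)$, where $\mathbf U_V$ are the hidden parents of $V$, and all hidden variables and noises are independent. We write $\mathbb M(\mathcal G)$ for the models with $P(\mathbf v)>0$ for all $\mathbf v$.

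The *response function* of $V$ is $R_V=f_V(\cdot,\mathbf U_V,\epsilon_V)$. Response functions of pairwise separated sets are mutually independent. A *cell* of $V$ is a pair $(V,\mathbf p)$, where $\mathbf p$ is a realization of $pa(V)$. A *table* $r=(r_V)_{V\in\mathbf V}$ assigns a value of $V$ to each cell of each $V$. Thus $R$ is a random element of the finite set $\mathcal R$ of tables.

**Counterfactual events.** An *event* is a subset of $\mathcal R$, and $[\mathsf E]$ denotes its indicator. The *support* of an event, or of a function on $\mathcal R$, is the set of variables $V$ such that it depends on $r_V$.

A *term* for $V$ is either a constant value of $V$ or an expression $V(t_1,\dots,t_j)$ whose *arguments* are terms for the parents of $V$. At a table $r$, such an expression *reads* the cell specified by the values of its arguments, and its value is the entry of that cell. Equal subterms are stored once.

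A *world* is an intervention $do(\mathbf x)$, possibly empty. The potential outcome $V_{\mathbf x}$ is the constant $\mathbf x[V]$ if $V\in\mathbf X$. Otherwise it is $V$ applied to the potential outcomes of its parents. Nested counterfactuals are terms as well. An *atom* is an equation $t=a$ with $a$ constant. A conjunction is *from $k$ worlds* if its atoms have the form $V_{\mathbf x}=a$ and use at most $k$ worlds.

A *pattern* $\omega$ assigns values to some cells, and we identify it with the event that the table extends it. Its *components* are its restrictions to the c-components of its support. Let $\omega_{\mathbf B,\mathbf v}$ assign $\mathbf v[V]$ to the cell $(V,\mathbf v[pa(V)])$ for each $V\in\mathbf B$. Then

$$Q[\mathbf B](\mathbf v):=P_{\mathbf v\setminus\mathbf b}(\mathbf b)=P(\omega_{\mathbf B,\mathbf v})\ge P(\mathbf v)>0 .$$

### 2.2 Identifiability from experiments

The inputs are the distributions $Q[\mathbf A]$ for $\mathbf A$ in a given collection $\mathbb A$ of subsets of $\mathbf V$. A *sink* of $\mathbf B$ is a member with no child in $\mathbf B$.

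**Lemma 1** (Tian and Pearl, 2003). *Consider models in $\mathbb M(\mathcal G)$. If $V$ is a sink of $\mathbf B$, then $Q[\mathbf B\setminus\{V\}]=\sum_VQ[\mathbf B]$. Moreover, $Q[\mathbf B]$ is the product of $Q[\mathbf D]$ over the c-components $\mathbf D$ of $\mathbf B$, and it determines each of these factors.*

A set is *derivable from $\mathbf A$* if it is obtained from $\mathbf A$ by repeatedly deleting a sink or passing to a c-component. It is *derivable* if it is derivable from some $\mathbf A\in\mathbb A$.

Let $\mathbf D$ be a single c-component. A *hedge* for $\mathbf D$ is a single c-component $\mathbf L\supsetneq\mathbf D$ in which every vertex has a directed path to $\mathbf D$ inside $\mathbf L$. The next lemma is standard. All omitted proofs are in Appendix A.

**Lemma 2.** *A single c-component $\mathbf D\subseteq\mathbf A$ is derivable from $\mathbf A$ if and only if $\mathbf A$ contains no hedge for $\mathbf D$. This can be tested in polynomial time.*

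### 2.3 Conditional counterfactual identifiability

**Definition 1.** $P(\mathsf E\mid\mathsf F)$ is *identifiable* from $(\mathbb A,\mathcal G)$ if it has the same value in any two models of $\mathbb M(\mathcal G)$ that agree on the inputs and satisfy $P(\mathsf F)>0$. An event $\mathsf E$ is identifiable if $P(\mathsf E\mid\mathcal R)$ is.

If $\mathsf E\cap\mathsf F=\emptyset$, the query is trivially identifiable. Table 1 places our results among the known ones.

| Target | Input | Complexity | Source |
|---|---|---|---|
| $P_{\mathbf x}(\mathbf y\mid\mathbf z)$ | $P(\mathbf V)$ | P | Shpitser and Pearl (2006b) |
| $P_{\mathbf x}(\mathbf y\mid\mathbf z)$ | $\mathbb A$ | P | Kivva et al. (2023) |
| $P(\mathsf E)$, a conjunction | $\mathbb A$ | coNP-complete | this work |
| $P(\mathbf Y_{\mathbf x}=\mathbf y\mid\mathsf F)$, $k<d$, $d\ge3$ | $\mathbb A$ | P | this work |
| $P(\mathbf Y_{\mathbf x}=\mathbf y\mid\mathsf F)$, $k\ge\max(d,4)$ | $\mathbb A$ | $\mathrm{C_=P}$-complete | this work |
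| $P(\mathsf E\mid\mathsf F)$, any events | $\mathbb A$ | $\mathrm{C_=P}$-complete | this work |

*Table 1: Identifiability problems. Here $d$ is the domain size and $k$ is the number of worlds in the evidence.*

Kivva et al. (2023) proved that, once rule 2 of do-calculus has been exhausted, a conditional effect is identifiable if and only if the corresponding joint effect is. Counterfactuals behave differently in both directions.

**Example 1.** Let $X\to Y$ and $X\leftrightarrow Y$, with $\mathbb A=\{\mathbf V\}$. The joint probability $P(X=x,Y_x=y)=P(x,y)$ is identifiable. The conditional probability $P(X=x\mid Y_x=y)=P(x,y)/P_x(y)$ is not.

**Example 2.** Let $X\to M\to Y$ and $X\leftrightarrow Y$, with binary variables and $\mathbb A=\{\mathbf V\}$. Let $\mathsf F=\{M_0=0,M_1=1\}$ be the compliers. Neither $P(\mathsf F)$ nor $P(Y=y,\mathsf F)$ is identifiable, but

$$P(Y=y\mid\mathsf F)=\sum_xP(x)\,P(y\mid x,M=x).$$

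The graph alone does not show this cancellation. If $X$ and $M$ have three values, the same query is not identifiable, by Theorem 2.

## 3 Main result

The main idea is to write each probability as a polynomial in free coordinates, some of which are known. A conditional query is then identifiable exactly when the irreducible factors that contain unknown coordinates cancel.

**Coordinates.** A component of a pattern is *coherent* if its cells are those of some $\omega_{\mathbf D,\mathbf v}$. In that case the cells determine $\mathbf v[V]$ for every non-sink $V$ of $\mathbf D$.

Give each cell of a pattern an *omitted value*. It is $1$ if the cell lies in a coherent component and belongs to a non-sink $V$ with $\mathbf v[V]=0$, and it is $0$ otherwise. Omitted values depend only on the cells of the component. A pattern is *reduced* if no cell is assigned its omitted value.

If a cell $c$ is assigned its omitted value $o$, we can apply the rule

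$$\mathbb 1\{r(c)=o\}=1-\sum_{a\ne o}\mathbb 1\{r(c)=a\}.\tag{1}$$

Each resulting pattern has fewer cells, or has the same cells and fewer omitted entries. Hence the indicators of reduced patterns span the functions on $\mathcal R$. Each cell of $V$ is either absent or has one of $d_V-1$ values, so there are exactly $|\mathcal R|$ reduced patterns, and they form a basis.

Introduce one indeterminate for each reduced pattern with a single component. It is *visible* if the pattern equals $\omega_{\mathbf D,\mathbf v}$ with $\mathbf D$ derivable, and *hidden* otherwise. Write $q$ for the visible indeterminates and $h$ for the hidden ones.

For a function $f$ on $\mathcal R$, expand $f$ in the basis and replace each pattern by the product of the indeterminates of its components. This gives a polynomial $\Phi_f(q,h)$. By independence, $\Phi_f$ evaluates to the mean of $f(R)$ when each indeterminate is set to the probability of its pattern. We write $\Phi_{\mathsf E}$ for $\Phi_{[\mathsf E]}$.

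An event with nonempty support is *prime* if it is not the intersection of two events with nonempty separated supports. By Lemma 4 below, every nonempty event is uniquely an intersection of primes with pairwise separated supports. Let $\operatorname{hid}(\mathsf E)$ be the intersection of those prime factors of $\mathsf E$ that are not identifiable.

**Theorem 1.** *Let $N=\Phi_{\mathsf E\cap\mathsf F}$ and $D=\Phi_{\mathsf F}$. The following are equivalent.*

1. *$P(\mathsf E\mid\mathsf F)$ is identifiable.*
2. *$N(q,h)\,D(q,h')=N(q,h')\,D(q,h)$ as polynomials in $q,h,h'$.*
3. *$\mathsf E\cap\mathsf F=\emptyset$, or $\operatorname{hid}(\mathsf E\cap\mathsf F)=\operatorname{hid}(\mathsf F)$.*

*If they fail, non-identifiability is witnessed by two models in which every table has positive probability.*

**Conjunctions.** We *simplify* a conjunction by processing the variables in topological order, as in the counterfactual graph of Shpitser and Pearl (2007). At $V$, we do the following with the atoms whose left side is a term for $V$.

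- Delete duplicates and atoms $a=a$.
- Report that the event is empty if an atom equates two different constants, or if two atoms give one term different values.
- For each remaining atom $t=a$, replace $t$ by $a$ wherever it occurs as an argument.

This takes polynomial time and preserves the event. The non-constant subterms of the result are its *nodes*. A node is *pinned* if it is the left side of an atom, and *free* otherwise. Every free node is an argument of some node, and no pinned node is.

The *load* of $V$ is its number of free nodes plus the number of its values that occur as arguments or right sides. A simplified conjunction *has spare values* if each $V$ has load less than $d_V$. A conjunction from $k$ worlds has load at most $k$, because each term $V_{\mathbf x}$ ends up as at most one free node or one value.

An edge $V\to W$ is *live* if a node of $V$ is an argument of a node of $W$. Group the variables that have nodes into connected components under live and bidirected edges. The conjunction of the atoms of one component is a *block*. The probability of a simplified conjunction is the product of the probabilities of its blocks.

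**Definition 2.** A block with variable set $\mathbf T$ is *good* if it satisfies the following four conditions, and *bad* otherwise.

- **(G1)** Each variable of $\mathbf T$ has exactly one node.
- **(G2)** For each c-component $\mathbf D$ of $\mathbf T$ and each $Z\in\mathbf V$, all children of $Z$ in $\mathbf D$ have the same argument for $Z$.

Call $Z\in\mathbf T$ *crossed* if it has children in its own c-component of $\mathbf T$, their argument for $Z$ is a constant $z^*$, and the node of $Z$ is not pinned to $z^*$. For a set $\mathbf J$ of crossed variables, let $\mathbf T_{\mathbf J}$ consist of the variables that have a live directed path, possibly of length zero, that avoids $\mathbf J$ and ends at a pinned variable. Thus $\mathbf T_\emptyset=\mathbf T$.

- **(G3)** Every crossed variable is binary.
- **(G4)** For every set $\mathbf J$ of crossed variables, all c-components of $\mathbf T_{\mathbf J}$ are derivable.

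Without crossed variables, these conditions correspond to the absence of a recanting district (Shpitser, 2013) and to the consistency condition of Correa et al. (2021). Crossed variables generalize the binary exception for the effect of treatment on the treated.

**Theorem 2.** *Let $\mathsf E$ and $\mathsf F$ be conjunctions, possibly nested, with $\mathsf E\cap\mathsf F\neq\emptyset$. Let $\mathcal F$ be the simplification of $\mathsf F$, and let $\mathcal E$ be the simplification of $\mathsf E\wedge\mathcal F$. Suppose that $\mathcal F$ has spare values. Then $P(\mathsf E\mid\mathsf F)$ is identifiable if and only if $\mathcal E$ and $\mathcal F$ have the same bad blocks.*

There is no restriction on the number of worlds in $\mathsf E$. By Theorems 1 and 2, the following algorithm is sound and complete.

> **Algorithm 1.** Input: $\mathcal G$, the domains, $\mathbb A$, and events $\mathsf E$ and $\mathsf F\ne\emptyset$.
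>
> 1. If $\mathsf E\cap\mathsf F=\emptyset$, return $0$.
> 2. If Theorem 2 applies, compare the bad blocks of $\mathcal E$ and $\mathcal F$. If they differ, return FAIL. Otherwise return the product of the probabilities of the good blocks of $\mathcal E$, divided by the same product for $\mathcal F$. Each factor is given by Equation (3) in Appendix A.
> 3. Otherwise compute $N$ and $D$ using (1). If the identity in Theorem 1 holds, return $N/D$ in lowest terms. If it does not, return FAIL.

We now determine the complexity. A function is in GapP if it is the number of accepting paths minus the number of rejecting paths of a nondeterministic polynomial-time machine. The class $\mathrm{C_=P}$ consists of the zero sets of such functions.

**Theorem 3.**

*(a) For events given by Boolean formulas over atoms, deciding identifiability is in $\mathrm{C_=P}$.*

*(b) Fix $d\ge2$ and $k\ge1$. Let all variables have $d$ values, and consider queries $P(\mathbf Y_{\mathbf x}=\mathbf y\mid\mathsf F)$ in which $\mathsf F$ is a conjunction from $k$ worlds.*

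- *If $k<d$ and $d\ge3$, the problem is in P.*
- *If $k\ge\max(d,4)$, the problem is $\mathrm{C_=P}$-complete. This holds for a single outcome, both when $\mathbb A=\{\mathbf V\}$ and when all experiments are available.*

*(c) For unconditional conjunctions, the problem is coNP-complete.*

**Corollary 1.** *Unless the polynomial hierarchy collapses to its second level, no polynomial-time algorithm decides identifiability of conditional conjunctions over binary variables, even with an oracle for unconditional conjunctions. Under the same assumption, neither answer admits certificates of polynomial size that can be checked in polynomial time.*

*Proof.* Each of these would give $\mathrm{C_=P}\subseteq\mathrm P^{\mathrm{NP}}$. Toda (1991) proved that $\mathrm{PH}\subseteq\mathrm P^{\#\mathrm P}$. Also $\mathrm P^{\#\mathrm P}\subseteq\mathrm{NP}^{\mathrm{C_=P}}$, since each count can be guessed and verified. Hence $\mathrm{PH}\subseteq\mathrm{NP}^{\mathrm{NP}}$. ∎

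**Corollary 2.** *A conditional conjunction is identifiable for every choice of finite domains containing its constants if and only if simplification reports an empty event, or $\mathcal E$ and $\mathcal F$ have the same bad blocks when no variable is treated as binary. This is decidable in polynomial time.*

*Proof.* The sufficiency proof of Theorem 2 does not use spare values. For necessity, take all domain sizes larger than $2$ and than all loads. Then $\mathcal E$ is satisfiable (Section 4.2), and Theorem 2 applies. Without binary variables, (G4) concerns only $\mathbf J=\emptyset$. ∎

**Remark 1.** For $P_{\mathbf x}(\mathbf y\mid\mathbf z)$, the evidence has load at most one, (G1) and (G2) hold, and no variable is crossed. The criterion then depends on neither the domains nor the values. So the criterion of Kivva et al. (2023) is complete for each fixed choice of domains and each single triple $(\mathbf x,\mathbf y,\mathbf z)$.

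**Remark 2.** It suffices to check (G4) for $|\mathbf J|\le\log_2(|\mathbb A|+1)$ (Appendix A.7). With binary variables, the block test is therefore polynomial for any fixed number of inputs, and quasi-polynomial in general.

## 4 Proofs of the theorems

### 4.1 Proof of Theorem 1

We need two lemmas.

**Lemma 3.** *(a) Two models in $\mathbb M(\mathcal G)$ agree on the inputs if and only if they have the same visible coordinates. (b) There is a nonempty open box of vectors $(q,h)$, each of which arises from a model in which every table has positive probability.*

**Lemma 4.** *If $\mathsf E_1$ and $\mathsf E_2$ have separated supports, then $\Phi_{\mathsf E_1\cap\mathsf E_2}=\Phi_{\mathsf E_1}\Phi_{\mathsf E_2}$. For $\mathsf E\ne\emptyset$, every factorization of $\Phi_{\mathsf E}$ into two real polynomials has this form, up to scalars.*

Lemma 3 has the following consequence.

> $(\ast)$ The mean of $f(R)$ is identifiable if and only if $\Phi_f$ contains no hidden indeterminate.

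By Lemma 4, the prime factors of a nonempty event correspond to the irreducible factors of its polynomial. Nonempty events with proportional polynomials are equal, so the prime factorization is unique. By $(\ast)$, $\Phi_{\operatorname{hid}(\mathsf E)}$ is the product of the irreducible factors of $\Phi_{\mathsf E}$ that involve $h$.

If $\mathsf E\cap\mathsf F=\emptyset$, all three statements of the theorem hold. Assume otherwise.

**Sufficiency.** Under statement 3, $N=N_0(q)\,G$ and $D=D_0(q)\,G$ for a common polynomial $G$. In any model with $P(\mathsf F)>0$, the query equals $N_0(q)/D_0(q)$. Statement 1 follows from Lemma 3(a).

**Necessity.** Suppose that statement 1 holds, even if only among models in which every table has positive probability. On the box of Lemma 3(b), we have $D>0$, and $N/D$ does not depend on $h$. So the identity in statement 2 holds on an open set, and hence it holds as a polynomial identity.

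Given statement 2, substitute numbers for $h'$ so that $N(q,h')$ and $D(q,h')$ are nonzero polynomials in $q$. By unique factorization, $N$ and $D$ have the same irreducible factors involving $h$. This is statement 3. ∎

### 4.2 Proof of Theorem 2

Consider a simplified conjunction in which each $V$ has load at most $d_V$. A *generic labelling* gives each pinned node its value, and gives the free nodes of each variable distinct values that do not occur in the conjunction.

Under such a labelling, distinct arguments for the same variable have distinct values. So distinct nodes read distinct cells, and the labelling defines a pattern $\gamma$. Every table extending $\gamma$ satisfies the conjunction, which is therefore satisfiable.

If the conjunction has spare values, we can also choose for each $V$ a *spare value* $\star_V$ that neither occurs in the conjunction nor is a label. No cell of $\gamma$ has a spare value as an argument. Any value that does not occur can serve as $\star_V$ for a suitable labelling.

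**Lemma 5.** *The support of a block satisfying (G1) is its whole variable set. Such a block is identifiable if and only if it is good.*

**Lemma 6.** *A block with spare values is prime, and its support is its whole variable set.*

The next lemma is the main step. It shows that a cancellation of events must be a cancellation of atoms.

**Lemma 7.** *Let $\mathcal H$ be a simplified conjunction with spare values. Let $\mathsf H$ be its event and $\mathbf B$ the set of variables that have nodes in it. Let $\mathcal E$ be obtained by adding atoms to $\mathcal H$ and simplifying. Suppose that the event of $\mathcal E$ is nonempty and equals $\mathsf H\cap\mathsf E_0$, where $\mathsf E_0$ is identifiable and has support disjoint from $\mathbf B$. Then $\mathcal E=\mathcal H\wedge\mathcal E_0$, where $\mathcal E_0$ has no node of a variable in $\mathbf B$ and at most one node of any other variable.*

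Taking $\mathcal H$ empty shows that a satisfiable identifiable block satisfies (G1). Together with Lemma 5, this shows that *a satisfiable block is identifiable if and only if it is good*.

**Sufficiency.** Write $P(\mathsf E\cap\mathsf F)$ and $P(\mathsf F)$ as products over blocks. The bad blocks cancel, and the good ones are identifiable.

**Necessity.** Suppose that the query is identifiable. Let $\mathcal H$ be the conjunction of the bad blocks of $\mathcal F$, with event $\mathsf H$ and variable set $\mathbf B$. By Lemma 6, $\mathsf H=\operatorname{hid}(\mathsf F)$, and the support of $\mathsf H$ is $\mathbf B$. By Theorem 1, $\mathsf E\cap\mathsf F=\mathsf H\cap\mathsf E_0$, where $\mathsf E_0$ is identifiable and has support separated from $\mathbf B$.

Lemma 7 gives $\mathcal E=\mathcal H\wedge\mathcal E_0$. The event of $\mathcal E_0$ does not depend on $\mathbf B$, so it equals $\mathsf E_0$. By Lemma 5, all variables of $\mathcal E_0$ lie in the support of $\mathsf E_0$, and so they are separated from $\mathbf B$. The blocks of $\mathcal E$ are therefore those of $\mathcal H$ together with those of $\mathcal E_0$. The polynomials of the latter divide $\Phi_{\mathsf E_0}$, so these blocks are identifiable and hence good. ∎

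### 4.3 Proof of Theorem 3

We use two standard facts (Wagner, 1986; Fenner et al., 1994). First, GapP is closed under differences, products, and sums over all indices of polynomial length. Second, it is $\mathrm{C_=P}$-complete to decide whether a Boolean circuit is *balanced*, meaning true on exactly half of its inputs.

#### 4.3.1 Upper bounds

For (a), let the query have $\ell$ non-constant subterms. Call an assignment of values to them *consistent* if subterms that read the same cell receive the same value. Each consistent assignment defines a pattern with at most $\ell$ cells, and these patterns partition $\mathcal R$.

A nondeterministic machine can generate the expansion of either formula's indicator. It guesses a consistent assignment that satisfies the formula. It then repeatedly applies (1) at the first cell with an omitted entry, guessing one summand and recording its sign. After at most $\ell(\ell+1)$ steps it reaches a reduced pattern. By Lemma 2, it can classify the components of that pattern as visible or hidden.

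Running this machine twice shows that the coefficient of a given monomial in

$$N(q,h)D(q,h')-N(q,h')D(q,h)$$

is a GapP function. Every monomial that can occur has a description of polynomial length. So the sum of the squares of all coefficients is in GapP. By Theorem 1, it vanishes exactly when the query is identifiable.

For the first case of (b), $\mathcal F$ has load at most $k<d$, so it has spare values. Also, $\mathcal E$ has load at most $k+1\le d$, so it is satisfiable unless simplification reports otherwise. No variable is binary, so Theorem 2 gives a polynomial-time test.

For (c), Theorem 2 with $\mathsf F=\mathcal R$ shows that a conjunction is non-identifiable if and only if it is satisfiable and has a bad block. A consistent satisfying assignment certifies the first condition. A violation of one of (G1)–(G4) certifies the second. So the problem is in coNP.

#### 4.3.2 Lower bounds

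Let $k=\max(d,4)$. Given a circuit $\psi$ on $n\ge1$ bits, build a circuit of two-input NAND gates for

$$\varphi(b)=\psi(b)\oplus b_1\oplus\dots\oplus b_n .$$

Write $\varphi(b)=\sum_{I}\hat\varphi(I)\prod_{i\in I}b_i$ over the reals. Its top coefficient is

$$\hat\varphi(\{1,\dots,n\})=\sum_b(-1)^{n-|b|}\varphi(b)=\frac{(-1)^{n+1}}2\sum_b(-1)^{\psi(b)} .$$

This vanishes if and only if $\psi$ is balanced.

**The graph.** Start with the edges

$$X\to V_1,\qquad X\to W,\qquad V_1\leftrightarrow V_2\leftrightarrow\dots\leftrightarrow V_n\leftrightarrow W .$$

Add the following *circuit variables*, which have no bidirected edges.

- Each $V_i$ has a child $B_i$, intended to compute $\mathbb 1\{V_i=1\}$. It serves as input $i$ of the circuit.
- Each gate is a variable, intended to compute NAND. The output gate is $Y$.
- Each wire passes through three consecutive *copy variables*, intended to compute the identity.

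**The evidence.** We use $k$ worlds to force all circuit variables to behave as intended. Give each $V_i$ and each circuit variable a *test vector*, which lists its values in worlds $1,\dots,k$.

World $j$ sets $X=1$ and sets every $V_i$ to $j\bmod d$. The two parents of a gate get the vectors $(0,0,1,1,0,\dots,0)$ and $(0,1,0,1,0,\dots,0)$. The gates and the $B_i$ are never intervened on, and their vectors are computed by their intended functions. All these Boolean vectors are non-constant.

A wire must turn a non-constant Boolean vector $\tau$ into another such vector $\tau'$. Choose positions with $\tau_i=\tau'_{i'}=0$ and $\tau_j=\tau'_{j'}=1$. Since $k\ge4$, there are distinct positions $s\notin\{j,j'\}$ and $u\notin\{i,i'\}$. Define the three copy variables as follows, with arbitrary Boolean values in the unspecified entries.

| Copy variable | Test vector | Not intervened on in worlds |
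|---|---|---|
| first | $0$ at $i,s$ and $1$ at $j,u$ | $i,j$ |
| second | $0$ at $s,i'$ and $1$ at $u,j'$ | $s,u$ |
| third | $\tau'$ | $i',j'$ |

In every other world, the copy variable is set to its test value.

The evidence $\mathsf F$ states that $W=1$ in world 1, and that in each world every circuit variable that is not intervened on takes its test value. Substituting in topological order gives

$$\mathsf F=\mathsf H\cap\{r_W(1)=1\},$$

where $\mathsf H$ is a pattern on the circuit variables. This pattern fixes all $d$ cells of each $B_i$, the two Boolean cells of each copy variable, and the four Boolean cells of each gate, each at its intended value.

**The query.** Let $\mathsf E=\{Y_{X=0}=1\}$. Put $b_1=\mathbb 1\{r_{V_1}(0)=1\}$, and $b_i=\mathbb 1\{r_{V_i}=1\}$ for $i>1$. On $\mathsf H$ we have $Y_{X=0}=\varphi(b)$. The circuit variables are separated from all others, so $\Phi_{\mathsf H}$ cancels from $N/D$.

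The remaining denominator is the visible indeterminate of $\{r_W(1)=1\}$. The remaining numerator is the polynomial of

$$\sum_I\hat\varphi(I)\;\mathbb 1\{r_W(1)=1\}\prod_{i\in I}b_i .$$

The patterns in this sum are distinct. They are also reduced, because no directed edge lies within their supports.

Suppose that $\mathbf V\in\mathbb A$. The set $\{V_1,\dots,V_n,W\}$ is a c-component of $\mathbf V$ and consists of its own sinks, so all its subsets are derivable. If $I\ne\{1,\dots,n\}$, no component of the pattern contains both $V_1$ and $W$, so all components are visible. If $I=\{1,\dots,n\}$, the pattern has one component. That component is not coherent, because $V_1$ receives $X=0$ while $W$ receives $X=1$.

By Theorem 1, the query is identifiable if and only if the top coefficient vanishes, that is, if and only if $\psi$ is balanced. This proves (b).

For (c), apply the same construction to an arbitrary circuit $\varphi$. The conjunction $\mathsf E\wedge\mathsf F$ is empty exactly when $\varphi$ is unsatisfiable. Otherwise $Y$ has several nodes, so (G1) fails and the conjunction is not identifiable. This proves coNP-hardness. ∎

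## 5 Conclusion

We gave a sound and complete algorithm for identifying conditional counterfactual probabilities from the distributions $Q[\mathbf A]$, $\mathbf A\in\mathbb A$, under positivity. When the evidence leaves each variable a spare value, all cancellations between conjunctions can be read from the graph and the query. In general, recognizing a cancellation is as hard as exact counting.

For $d\ge4$, the transition occurs exactly at $k=d$. We have not determined the exact complexity for $d=2$ with $k\le3$, or for $d=k=3$. Algorithm 1 remains sound and complete in those cases.

## References

A. Balke and J. Pearl. Counterfactual probabilities: Computational methods, bounds and applications. *UAI*, 1994.

J. Correa, S. Lee, and E. Bareinboim. Nested counterfactual identification from arbitrary surrogate experiments. *NeurIPS*, 2021.

*Counterfactual identification under Markov equivalence.* arXiv:2612.36892, 2026.

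M. Drton and T. S. Richardson. Binary models for marginal independence. *Journal of the Royal Statistical Society B*, 70(2), 2008.

R. J. Evans. Margins of discrete Bayesian networks. *Annals of Statistics*, 46(6A), 2018.

R. J. Evans and T. S. Richardson. Smooth, identifiable supermodels of discrete DAG models with latent variables. *Bernoulli*, 25(2), 2019.

S. Fenner, L. Fortnow, and S. Kurtz. Gap-definable counting classes. *Journal of Computer and System Sciences*, 48(1), 1994.

Y. Han, Y. Chen, and A. Darwiche. On the complexity of counterfactual reasoning. arXiv:2211.13447, 2022.

Y. Huang and M. Valtorta. Identifiability in causal Bayesian networks: A sound and complete algorithm. *AAAI*, 2006.

Y. Kivva, E. Mokhtarian, J. Etesami, and N. Kiyavash. Revisiting the general identifiability problem. *UAI*, 2022.

Y. Kivva, J. Etesami, and N. Kiyavash. On identifiability of conditional causal effects. *UAI*, 2023. arXiv:2306.11755.

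Y. Kivva, A. Novik, and N. Kiyavash. On the incompleteness of do-calculus for universal identifiability. arXiv:2611.08916, 2026.

S. Lee, J. Correa, and E. Bareinboim. General identifiability with arbitrary surrogate experiments. *UAI*, 2019.

S. Lee, J. Correa, and E. Bareinboim. General transportability: Synthesizing observations and experiments from heterogeneous domains. *AAAI*, 2020.

I. Shpitser. Counterfactual graphical models for longitudinal mediation analysis with unobserved confounding. *Cognitive Science*, 37(6), 2013.

I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*, 2006a.

I. Shpitser and J. Pearl. Identification of conditional interventional distributions. *UAI*, 2006b.

I. Shpitser and J. Pearl. What counterfactuals can be tested. *UAI*, 2007.

I. Shpitser and J. Pearl. Effects of treatment on the treated: Identification and generalization. *UAI*, 2009.

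J. Tian. Identifying conditional causal effects. *UAI*, 2004.

J. Tian and J. Pearl. On the identification of causal effects. Technical Report R-290-L, UCLA, 2003.

S. Toda. PP is as hard as the polynomial-time hierarchy. *SIAM Journal on Computing*, 20(5), 1991.

K. W. Wagner. The complexity of combinatorial problems with succinct input representation. *Acta Informatica*, 23, 1986.

J. Zhang, J. Tian, and E. Bareinboim. Partial counterfactual identification from observational and experimental data. *ICML*, 2022.

## A Technical proofs

### A.1 Proof of Lemma 2

Suppose that $\mathbf A$ contains a hedge $\mathbf L$ for $\mathbf D$. No vertex of $\mathbf L\setminus\mathbf D$ is a sink of a set containing $\mathbf L$, and the c-component of such a set that contains $\mathbf D$ also contains $\mathbf L$. So every step that keeps $\mathbf D$ keeps $\mathbf L$, and $\mathbf D$ is never reached.

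Conversely, start from $\mathbf A$ and alternate two operations. Delete the non-ancestors of $\mathbf D$ in the current set, in reverse topological order, and pass to the c-component containing $\mathbf D$. This stops in polynomial time, either at $\mathbf D$ or at a hedge. ∎

### A.2 Proof of Lemma 3

(a) By Lemma 1, the inputs determine the visible coordinates. For the converse, we show by induction on $|\mathbf B|$ that $Q[\mathbf B](\mathbf v)$ is a polynomial in $q$ for every derivable $\mathbf B$. We have $Q[\emptyset]=1$, and by Lemma 1 we may assume that $\mathbf B$ is a single c-component.

The pattern $\omega_{\mathbf B,\mathbf v}$ never gives a non-sink its omitted value. If all sinks have nonzero values, it is therefore reduced and visible. If a sink $V$ has value $0$, then

$$Q[\mathbf B](\mathbf v)=Q[\mathbf B\setminus\{V\}](\mathbf v)-\sum_{a\ne0}Q[\mathbf B](\mathbf v\text{ with }V=a).$$

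A second induction, on the number of sinks with value $0$, finishes the argument.

(b) Let $\omega$ range over the reduced patterns with one component. Let $\mathbf D_\omega$ be the support of $\omega$, and choose a rooted spanning tree $T_\omega$ of bidirected edges on $\mathbf D_\omega$. For $V\in\mathbf D_\omega$, define

$$\chi_{\omega,V}(r_V)=\prod_c d_V\big(\mathbb 1\{r(c)=\omega(c)\}-\mathbb 1\{r(c)=o_c\}\big).$$

Here $c$ ranges over the cells of $V$ in $\omega$, and $o_c$ is the omitted value. This function has mean zero under the uniform distribution. Put $\chi_\omega=\prod_{V\in\mathbf D_\omega}\chi_{\omega,V}$.

Let the hidden variable on an edge $e$ consist of independent uniform signs $\xi_{e,\omega}$, one for each $\omega$. Given the hidden variables, draw the response functions independently. Relative to the uniform distribution, give $R_V$ the density

$$1+\sum_{\omega:\,V\in\mathbf D_\omega}\lambda_{\omega,V}\,\chi_{\omega,V}(r_V)\prod_{e\in T_\omega,\ e\ni V}\xi_{e,\omega}.$$

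Here $\lambda_{\omega,V}$ is a parameter $\theta_\omega$ if $V$ is the root of $T_\omega$, and a fixed $\delta>0$ otherwise. For small $\delta$ and $|\theta_\omega|<\delta$, these densities are strictly positive.

Multiply the densities and average over the signs. In each term of the product, consider the set of vertices that select a given $\omega$. The term averages to zero if an edge of $T_\omega$ has exactly one end in this set. So in a surviving term, the set is either empty or all of $\mathbf D_\omega$. The density of $R$ is therefore the polynomial

$$1+\sum_\omega\theta_\omega\,\delta^{|\mathbf D_\omega|-1}\chi_\omega+O(\|\theta\|^2).$$

The uniform mean of $\chi_\omega\cdot[\omega']$ is zero unless every cell of $\omega$ is a cell of $\omega'$. If the two patterns have the same cells, this mean is $\mathbb 1\{\omega=\omega'\}$, because $\omega'$ is reduced.

Order the patterns by their number of cells. The Jacobian of $\theta\mapsto(q,h)$ at $\theta=0$ is then triangular with nonzero diagonal. The inverse function theorem gives the box. ∎

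### A.3 Proof of Lemma 4

Rule (1) never introduces a cell. So the support of $f$ is the union of the supports of the indeterminates in $\Phi_f$. A union of reduced patterns with separated supports is reduced. Hence $\Phi_{f_1f_2}=\Phi_{f_1}\Phi_{f_2}$ whenever $f_1$ and $f_2$ have separated supports.

Let $K$ be a single vertex or the two ends of a bidirected edge. Let $\deg_K$ be the total degree in the indeterminates whose support meets $K$. A monomial comes from a reduced pattern if and only if $\deg_K\le1$ for every $K$.

Suppose that $\Phi_{\mathsf E}=G_1G_2\neq0$. Then $\deg_KG_1+\deg_KG_2\le1$ for every $K$. So $G_i=\Phi_{f_i}$ for functions $f_1,f_2$ with separated supports, and $[\mathsf E]=f_1f_2$. Fixing a point at which one factor is nonzero shows that the other has only one nonzero value. After rescaling, both are indicators. ∎

### A.4 Proof of Lemma 5

The *leading patterns* of $\omega$ are obtained by replacing each omitted entry with any non-omitted value. By (1), the reduced expansion of $[\omega]$ consists of its leading patterns, all with the same sign, and of patterns with fewer cells. This gives the following observation.

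> $(\dagger)$ Let $f$ be a combination, with nonzero coefficients, of patterns with distinct cell sets. If $\omega$ is one of them with the most cells, then all its leading patterns occur in the reduced expansion of $f$.

Let $\mathsf E$ be the event of the block. Let $\mathbf a$ range over the realizations of $\mathbf T$ that agree with the pinned values. Write $c_V(\mathbf a)$ for the cell read by the node of $V$ when the nodes take the values $\mathbf a$. Then

$$[\mathsf E]=\sum_{\mathbf a}\prod_{V\in\mathbf T}\mathbb 1\{r(c_V(\mathbf a))=a_V\}.\tag{2}$$

These patterns have $|\mathbf T|$ cells each. Their cell sets are distinct, because the value of every free node appears in the cell of a child. By $(\dagger)$, all their leading patterns occur. In particular, the support of $\mathsf E$ is $\mathbf T$.

**Necessity of (G2) and (G3).** Suppose that $\mathsf E$ is identifiable. By $(\ast)$, all components of these leading patterns are visible. If (G2) fails, two children of some $Z$ in one c-component receive different values for some $\mathbf a$. That component is not coherent, a contradiction.

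If $Z$ is crossed, choose $\mathbf a$ with $a_Z\ne z^*$. Every leading pattern of this summand must assign $z^*$ to the cell of $Z$. So $a_Z$ is the omitted value and $z^*$ is the only other value. Hence $Z$ is binary.

**The role of (G4).** Assume (G2) and (G3). For crossed $Z$,

$$\mathbb 1\{r(c_Z)=a_Z\}=\mathbb 1\{a_Z\ne z^*\}\pm\mathbb 1\{r(c_Z)=z^*\},$$

where the sign is $+$ exactly when $a_Z=z^*$. Substitute this into (2) and expand. Let $\mathbf J$ be the set of crossed variables that take the first summand. Their values are then fixed, and their factors no longer depend on their parents.

The variables of $\mathbf T\setminus(\mathbf J\cup\mathbf T_{\mathbf J})$ are free and have no live edge into $\mathbf T_{\mathbf J}$. Sum them out in reverse topological order. An uncrossed variable contributes $1$, and a crossed variable contributes $0$.

So $\mathbf J$ contributes only if it is *closed*, meaning that it contains every crossed variable outside $\mathbf T_{\mathbf J}$. We obtain

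$$[\mathsf E]=\sum_{\mathbf J\text{ closed}}\ \sum_{\mathbf a}(-1)^{\#\{Z\in\mathbf T_{\mathbf J}\text{ crossed}\,:\ a_Z\ne z^*\}}\,[\omega^{\mathbf J,\mathbf a}].\tag{3}$$

The inner sum runs over the values of the free variables in $\mathbf T_{\mathbf J}$, with $a_Z\neq z^*$ for $Z\in\mathbf J$. For $V\in\mathbf T_{\mathbf J}$, the pattern $\omega^{\mathbf J,\mathbf a}$ assigns $a_V$ to $c_V(\mathbf a)$, except that a crossed variable $Z$ is assigned $z^*$.

By (G2), every component of $\omega^{\mathbf J,\mathbf a}$ has the form $\omega_{\mathbf D,\mathbf v}$, where $\mathbf D$ is a c-component of $\mathbf T_{\mathbf J}$. If (G4) holds, (3) therefore expresses $P(\mathsf E)$ as a signed sum of products of derivable factors $Q[\mathbf D](\mathbf v)$.

Suppose that (G4) fails. It then fails for a closed set, because adding the crossed variables outside $\mathbf T_{\mathbf J}$ to $\mathbf J$ does not change $\mathbf T_{\mathbf J}$. The patterns in (3) have distinct cell sets: $\mathbf T_{\mathbf J}$ determines a closed $\mathbf J$, and each free variable of $\mathbf T_{\mathbf J}$ has a live edge into $\mathbf T_{\mathbf J}$.

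Remove from (3) the identifiable terms in which all c-components of $\mathbf T_{\mathbf J}$ are derivable. Some terms remain, and each has a component with non-derivable support. By $(\dagger)$, the polynomial of the remainder contains a hidden indeterminate. So $\mathsf E$ is not identifiable. ∎

### A.5 Proof of Lemma 6

Fix a generic labelling $\gamma$ and spare values. Let the table $g$ extend $\gamma$, with $\star_V$ in every other cell of $V$. Under $g$, a node with a spare-valued argument takes a spare value itself. Every node is a subterm of a pinned node, and pinned values are not spare. Hence replacing $g_V$ by the constant $\star_V$ falsifies the block, for any variable $V$ of the block. This proves the claim about the support.

Suppose that the block is the intersection of two events with nonempty separated supports $\mathbf B_1$ and $\mathbf B_2$. A live edge joins these sets. Say that a free node $s$ of $V\in\mathbf B_1$ is an argument of a node $t$ of $W\in\mathbf B_2$.

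Construct $g'$ in the same way as $g$, after exchanging the label of $s$ with $\star_V$. Both tables satisfy the block. So does the table that follows $g'$ on $\mathbf B_1$ and $g$ on $\mathbf B_2$.

The tables $g$ and $g'$ agree before $V$. So in the mixed table, $s$ takes the original spare value $\star_V$, and then $t$ takes $\star_W$. Both $g$ and $g'$ respond with a spare value whenever a parent later than $V$ has its spare value. The spare value therefore propagates from $t$ to a pinned node, a contradiction. ∎

### A.6 Proof of Lemma 7

Write $\mathsf E=\mathsf H\cap\mathsf E_0$. In this proof, nodes are those of $\mathcal E$ unless stated otherwise, while generic labellings and spare values refer to $\mathcal H$. Call a table *generic* if it lies in $\mathsf E$ and extends a generic labelling. Every generic labelling can be combined with the part outside $\mathbf B$ of any table in $\mathsf E_0$ to give a generic table.

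Fix the spare values of the variables outside $\mathbf B$ once. For a value $a$ of $V$, let $\bar a=\star_V$ if $a\neq\star_V$, and let $\bar a$ be a fixed different value if $a=\star_V$. To *flip* a cell is to replace its entry $a$ by $\bar a$.

By $(\ast)$, $[\mathsf E_0]$ is a combination of patterns with at most one cell per variable. Its mixed second difference in two cells of the same variable is therefore zero.

**Step 1: the cells that are read.** We prove two claims for each variable $W$, by induction in reverse topological order.

- **(a)** If $W\in\mathbf B$ and a generic table $r$ extends $\gamma$, then every node of $W$ reads a cell of $\gamma$ at $r$.
- **(b)** If $W\notin\mathbf B$ and generic tables $r,r'$ agree outside $\mathbf B$, then all nodes of $W$ read one and the same cell at both $r$ and $r'$.

Assume the claims for the variables after $W$. By (b), each later variable outside $\mathbf B$ that has nodes reads a single cell. If the entry of that cell is $a$, overwrite all other cells of that variable with $\bar a$. This changes no node's value at $r$ or at $r'$.

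Let $r$ extend $\gamma$. Obtain $\tilde r$ from $r$ by flipping some cells of $W$ outside $\gamma$, at least one of which is read at $r$. We claim that $\tilde r\notin\mathsf E$.

Suppose otherwise, so that $\tilde r$ is generic and extends $\gamma$. Some node of $W$ changes from a value $a$ to $\bar a$. Choose a node $s$ that changes in this way and whose variable is as late as possible. It is not pinned, so it is an argument of a node $t$ of a later variable. One of the two values of $s$ is spare, so by (a) the variable of $t$ is outside $\mathbf B$. At $\tilde r$, the node $t$ reads an overwritten cell, so it also changes from a value $b$ to $\bar b$. This contradicts the choice of $s$ and proves the claim.

*First case: $W\in\mathbf B$.* If a node of $W$ read a cell outside $\gamma$, flipping that cell would keep the table in $\gamma\cap\mathsf E_0\subseteq\mathsf E$. This contradicts the claim, so (a) holds.

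*Second case: $W\notin\mathbf B$.* Suppose that a cell $c$ of $W$ is read at $r$ and a different cell $c'$ of $W$ is read at $r'$. We allow $r=r'$. Flipping cells of $W$ does not affect $\mathsf H$. Applying the claim to $r$ and to $r'$ shows that flipping $c$, $c'$, or both takes their common part outside $\mathbf B$ out of $\mathsf E_0$. The mixed second difference of $[\mathsf E_0]$ is then $1$, a contradiction. So (b) holds.

**Step 2: the nodes.** We prove two more claims for each $V$, now by induction in topological order.

- **(c)** If $V\in\mathbf B$, every node of $V$ is a node of $\mathcal H$, and $\mathcal E$ and $\mathcal H$ have the same atoms for $V$. If $V\notin\mathbf B$, it has at most one node.
- **(d)** No live edge out of $V$ has exactly one end in $\mathbf B$.

Together, these claims give the lemma. Fix a generic table $r$ extending some $\gamma$. By (b), we may take $r_W$ to be a constant function for every $W\notin\mathbf B$.

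*First case: $V\in\mathbf B$.* Let $t$ be a node of $V$. By induction, its non-constant arguments are free nodes of $\mathcal H$. Its constant arguments occur in $\mathcal H$, since otherwise a labelling that avoids such a constant would contradict (a). By (a), $t$ reads the same cell as some node of $\mathcal H$. Distinct arguments have distinct values under $\gamma$, so $t$ is that node.

By induction, simplification has replaced no free node of $\mathcal H$ that belongs to an earlier variable. So the atoms of $\mathcal H$ for $V$ survive in $\mathcal E$. Any further atom for $V$ would pin a free node of $\mathcal H$. This is impossible, because different generic labellings give that node different values. This proves (c).

If a free node of $V$ were an argument of a node outside $\mathbf B$, two such labellings would contradict (b). This proves (d).

*Second case: $V\notin\mathbf B$.* Suppose that $V$ has two nodes. They read the same cell at $r$ but have different arguments for some parent $Z$. By induction, $Z\notin\mathbf B$, one argument is a constant $a$, and the other is the only node of $Z$, which is free.

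Replace $r_Z$ by a constant different from $a$. By (d) for $Z$, the node of $Z$ feeds only variables with constant response functions. So all other nodes keep their values, and the table stays generic. The two nodes of $V$ now read different cells, contradicting (b). This proves (c).

Finally, suppose that the node $s$ of $V$ is an argument of a node $t$ of a variable in $\mathbf B$. Then $s$ is free. Let $a$ be its value at $r$. By (a), $a\ne\star_V$, and no cell of a variable in $\mathbf B$ with argument $\star_V$ is read at $r$ or belongs to $\gamma$.

Into each such cell, copy the entry of the cell that has $a$ in place of $\star_V$. Then set $r_V\equiv\star_V$. All nodes except $s$ keep their values, so the table stays generic and still extends $\gamma$. But $t$ now reads a cell outside $\gamma$, contradicting (a). This proves (d). ∎

### A.7 Proof of Remark 2

Assume (G1)–(G3), and suppose that (G4) fails. Choose a closed $\mathbf J$, as defined in Appendix A.4, such that $\mathbf T_{\mathbf J}$ is maximal among those with a non-derivable c-component $\mathbf D$.

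Let $\mathbf K$ consist of the members of $\mathbf J$ that are pinned or have a live edge into $\mathbf T_{\mathbf J}$. On any live path to a pinned variable, the last vertex outside $\mathbf T_{\mathbf J}$, if there is one, belongs to $\mathbf K$. Hence $\mathbf T_{\mathbf K}=\mathbf T_{\mathbf J}$, and (G4) fails for $\mathbf K$. It remains to bound $|\mathbf K|$.

For nonempty $\mathbf I\subseteq\mathbf K$, the set $\mathbf T_{\mathbf J\setminus\mathbf I}$ contains $\mathbf T_{\mathbf J}\cup\mathbf I$. By maximality, its c-component $\mathbf D_{\mathbf I}\supseteq\mathbf D$ is derivable from some $\mathbf A_{\mathbf I}\in\mathbb A$.

For each $Z\in\mathbf K$, the set $\mathbf D$ is not derivable from $\mathbf D_{\{Z\}}$. By Lemma 2, there is a hedge $\mathbf L_Z\subseteq\mathbf D_{\{Z\}}$ for $\mathbf D$. We claim that $Z\in\mathbf L_Z$.

Since $\mathbf D$ is a c-component of $\mathbf T_{\mathbf J}$, the hedge has a vertex outside $\mathbf T_{\mathbf J}$. Following a directed path from that vertex to $\mathbf D$, we find an edge of the hedge from some $V\notin\mathbf T_{\mathbf J}$ into $\mathbf T_{\mathbf J}$. If $V$ were uncrossed, it would be free and this edge would be live, which would put $V$ in $\mathbf T_{\mathbf J}$. So $V$ is crossed, and $V\in\mathbf J\cap\mathbf T_{\mathbf J\setminus\{Z\}}=\{Z\}$. This proves the claim.

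If $Z\in\mathbf I$, then $\mathbf L_Z\subseteq\mathbf D_{\mathbf I}\subseteq\mathbf A_{\mathbf I}$. If $Z\in\mathbf K\setminus\mathbf I$, then $\mathbf D_{\mathbf I}\cup\mathbf L_Z$ is a hedge for $\mathbf D_{\mathbf I}$, so $\mathbf L_Z\not\subseteq\mathbf A_{\mathbf I}$. The sets $\mathbf A_{\mathbf I}$ are therefore distinct, and $2^{|\mathbf K|}-1\le|\mathbb A|$. ∎
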